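\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Surface Tension and the MAP Error Exponent of Spatially Coupled LDPC Codes Near the Erasure Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At the MAP threshold, the potential functional of a spatially coupled code on the erasure channel is displacement convex. We show that its minimum value, the \emph{surface tension}, measures the reliability of the code. We consider the expurgated regular $(\ell,r,L,w)$ ensemble, with $3\le\ell<r$ and $w\ge2$, on the binary erasure channel under MAP decoding. Letting the size of one position tend to infinity, we determine the exponent of the average block error probability to first order in the gap to the threshold. For long chains the exponent is \emph{linear} in the gap, whereas without coupling it is at most quadratic. Its slope is an explicit multiple of the surface tension. This is a sparse-graph counterpart of the Yudkin--Viterbi exponent near capacity. We also find the critical chain length at which this slope is reached.
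\end{abstract}

\section{Introduction}

Spatial coupling raises the belief propagation (BP) threshold of a Low-Density Parity-Check (LDPC) ensemble essentially to its maximum a posteriori (MAP) threshold \cite{KRU11}. On the binary erasure channel (BEC) the coupled density evolution (DE) equations form a scalar system, which at the MAP threshold has a standing front between the decoded and the undecoded phase \cite{KRU12}. El-Khatib, Macris, Richardson and Urbanke \cite{EMRU}, \cite{EMRU2}, building on \cite{EMU}, proved that the potential functional of such a system is displacement convex and that the front is its unique minimizer up to translation. Results of this kind for phase boundaries are in \cite{CCELM}.

These works describe the minimizer. They do not say what the minimum \emph{value} means for the code. We call this value the surface tension, and we show that it determines the error exponent near the threshold.

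The model for our result is classical. Near capacity the exponent of a block code is quadratic in the gap. Yudkin \cite{Yudkin} and Viterbi \cite{Viterbi} showed that the exponent of a random convolutional code is linear in the gap, and Forney \cite{Forney} identified the critical length of its error events. With $2^m$ encoder states, the logarithm of the error probability is about $-2m\cdot\mathrm{gap}/\mathrm{variance}$. These proofs use pairwise independence of codewords, which sparse codes of fixed degree do not have.

For uncoupled codes on the BEC, lower bounds on the exponent follow from weight enumerators (see e.g. \cite{PL}), and Mora and Rivoire \cite{MR} computed exponents of LDPC ensembles by the non-rigorous large deviation cavity method. For coupled ensembles, Olmos and Urbanke \cite{OU} proposed a scaling law for BP decoding whose exponent is quadratic in the gap. We know of no earlier determination of the MAP exponent of a coupled ensemble of fixed degrees near its threshold.

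Our main result concerns the expurgated regular ensemble with variable degree at least three, any fixed coupling width $w\ge 2$, and $N$ edges per position. For long chains, its average MAP block error probability on the BEC is
\begin{equation}\label{eq:intro}
\exp\Big\{-N\Big(\frac{4\sigma}{\kappa}\,\Delta+o(\Delta)\Big)\Big\},
\end{equation}
where first $N\to\infty$ and then $\Delta\to0$. Here $\Delta$ is the energy gap, which is proportional to the distance from the threshold, $\kappa$ is an explicit variance, and $\sigma$ is the surface tension. The code is thus as reliable as a random convolutional code with $2\sigma N$ bits of memory and the same ratio of gap to variance. The result is of first order in $\Delta$, and it makes no claim about BP decoding or other channels.

The picture behind \eqref{eq:intro} is as follows. An undecodable burst has two fronts, and each front contributes $\sigma N$ more equations than unknowns. If the burst covers $b$ positions, its interior contributes a further excess with mean $b\Delta N$ and variance $b\kappa N$. A fluctuation that cancels the whole excess has exponent $(2\sigma+b\Delta)^2/(2\kappa b)$. This is smallest at $b=2\sigma/\Delta$.

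Two things stand in the way of a proof. A failure needs only one wrong codeword, which no free energy detects. Moreover, a burst is metastable, so it does not dominate exponential moments of the conditional entropy. We handle the first point by deleting a few checks, and the second by a rigorous cavity method for \emph{nonlinear} tilts.

Section~\ref{sec:setup} defines the model and states the result. Section~\ref{sec:dc} relates $\sigma$ to the displacement convex functional of \cite{EMRU}. Section~\ref{sec:hall} reduces decoding failure to a combinatorial event, whose large deviations are studied in Section~\ref{sec:tilt}. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two matching bounds.

\section{Set Up and Main Result}\label{sec:setup}

Fix integers $3\le\ell<r$ and $w\ge2$, and let $N$ run through the multiples of $\ell rw$. The \emph{ring ensemble} with $n\ge w$ positions has $N/\ell$ variable nodes of degree $\ell$ and $N/r$ check nodes of degree $r$ at each $x\in\ZZ_n$. For each $x$ and $0\le j<w$ there are $N/w$ edges of \emph{class} $(x,x+j)$, with variable end at $x$ and check end at $x+j$. A \emph{site} is a position together with a side (variable or check). Independently at each site, the $N$ edge ends are attached to the $N$ sockets by a uniformly random bijection.

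The $(\ell,r,L,w)$ ensemble of \cite{KRU11}, with $L$ variable positions, is obtained by taking $n=L+w-1$ and \emph{shortening} (setting to zero) the variables outside $\{1,\dots,L\}$.

As usual for LDPC ensembles, a few codes of small distance must be expurgated. Call a nonzero codeword \emph{light} if it has fewer than $\delta N$ ones at every position, and \emph{heavy} otherwise. For small $\delta$ only a vanishing fraction of the codes has a light codeword (Lemma~\ref{lem:light}). Let $P_N(\epsilon,L)$ be the probability that MAP decoding fails on the BEC$(\epsilon)$, averaged over the codes without light codewords. Failure means that some nonzero codeword is supported on the erasures. Put
\[
\underline E(\epsilon,L)=\liminf_{N\to\infty}-\frac1N\ln P_N(\epsilon,L),\qquad
\overline E(\epsilon,L)=\limsup_{N\to\infty}-\frac1N\ln P_N(\epsilon,L).
\]

Let $\epsilon_*<1$ be the MAP threshold of the uncoupled ensemble. The update functions at threshold are $h_f(u)=\epsilon_*u^{\ell-1}$ and $h_g(u)=1-(1-u)^{r-1}$. For $f,g\in[0,1]$ define
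\[
H_f(f)=\int_0^f h_f^{-1}=\Big(1-\frac1\ell\Big)f\Big(\frac f{\epsilon_*}\Big)^{\frac1{\ell-1}},\qquad
H_g(g)=\int_0^g h_g^{-1},\qquad
\phi(f,g)=H_f(f)+H_g(g)-fg .
\]
Differentiation shows that
\begin{equation}\label{eq:Hg}
H_g(h_g(u))=\tfrac1r\,\PP\{\Bin(r,u)\ge2\}.
\end{equation}
We use two standard facts about regular ensembles \cite{MCT}, \cite{KRU11}, \cite{EMRU2}. Let $f_*$ be the largest fixed point of $h_f\circ h_g$ and let $g_*=h_g(f_*)$.
\begin{itemize}
\item \emph{Stability:} $f_*>0$, $h_f'(g_*)h_g'(f_*)<1$, and $h_f(h_g(u))<u$ for $f_*<u\le1$.
\item \emph{Strictly positive gap:} $\phi\ge0$, with equality exactly at $(0,0)$ and $(f_*,g_*)$.
\end{itemize}

The potential of a pair of profiles $f,g:\ZZ\to[0,1]$ is
\begin{equation}\label{eq:W}
W(f,g)=\frac1w\sum_{x\in\ZZ}\sum_{j=0}^{w-1}\phi(f_x,g_{x+j}).
\end{equation}
The \emph{surface tension} $\sigma$ is the infimum of $W$ over the profiles that tend to $(0,0)$ at $-\infty$ and to $(f_*,g_*)$ at $+\infty$. A step profile shows that $\sigma<\infty$. Since $w\ge2$, the pairs in \eqref{eq:W} form a connected graph. Hence some pair stays away from both zeros of $\phi$, and $\sigma>0$. Finally, set
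\begin{equation}\label{eq:const}
\Delta=\frac{g_*^\ell}{\ell}(\epsilon_*-\epsilon),\qquad
\kappa=\frac{f_*g_*}{\ell}\big[1-f_*-(\ell-1)(1-g_*)\big].
\end{equation}

\begin{theorem}\label{thm:main}
Let $3\le\ell<r$ and $w\ge2$. There is $\delta_0>0$ such that the following holds for each $0<\delta\le\delta_0$. Let $\epsilon\uparrow\epsilon_*$, and let $L=L(\epsilon)$ satisfy $L\Delta\to t\in(0,\infty]$. Then $\underline E(\epsilon,L)/\Delta$ and $\overline E(\epsilon,L)/\Delta$ both converge to
\[
\cE(t)=\min_{0<T\le t}\frac{(T+2\sigma)^2}{2\kappa T}
=\begin{cases}(t+2\sigma)^2/(2\kappa t),& t<2\sigma,\\ 4\sigma/\kappa,& t\ge2\sigma.\end{cases}
\]
\end{theorem}

Since $L(\epsilon)$ may grow arbitrarily fast, this covers the case in which $L\to\infty$ before $\epsilon\uparrow\epsilon_*$.

\begin{corollary}\label{cor:length}
In Theorem~\ref{thm:main} let $t\ge2\sigma$, fix $0<\eta<1$, and let $\epsilon$ be close enough to $\epsilon_*$. Given that decoding fails, with probability tending to one as $N\to\infty$, no nonzero codeword supported on the erasures fits into $(1-\eta)2\sigma/\Delta$ consecutive positions.
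\end{corollary}

\emph{Example:} For the $(3,6)$ ensemble, $\epsilon_*\approx0.4882$, $f_*\approx0.4323$, $g_*\approx0.9410$ and $\kappa\approx0.0610$. The exponent of a long chain is, to first order, about $18.2\,\sigma\,(\epsilon_*-\epsilon)$.

The constant $\kappa$ will appear in the following form.

\begin{lemma}\label{lem:kappa}
With $p=f_*g_*$ and $J\sim\Bin(r,f_*)$,
\[
\kappa=\tfrac1r\Var\big((J-1)_+\big)-\big(1-\tfrac1\ell\big)p(1-p)>0 .
\]
\end{lemma}

\begin{IEEEproof}
Let $p_0=\PP\{J=0\}=(1-f_*)(1-g_*)$. The variance equals $rf_*(1-f_*)+p_0(1-p_0)-2rf_*p_0$. By \eqref{eq:Hg}, the condition $\phi(f_*,g_*)=0$ reads $(1-p_0)/r=p/\ell+f_*(1-g_*)$. So the variance divided by $r$ is $pg_*(1-f_*)+pp_0/\ell$, and the identity follows. Stability and $g_*\le(r-1)f_*$ give
\[
(\ell-1)(1-g_*)<\frac{(1-f_*)g_*}{(r-1)f_*}\le1-f_*,
\]
so $\kappa>0$.
\end{IEEEproof}

Below, $o(N)$ and ``with high probability'' (w.h.p.) refer to $N\to\infty$ with all other parameters fixed.

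\section{Displacement Convexity on the Lattice}\label{sec:dc}

In this section we show that $\sigma$ is the value of a convex problem, and we compare it with the minimum studied in \cite{EMRU}. For a symmetric, compactly supported probability measure $\omega$ and profiles on the real line, let
\[
\cW_\omega(f,g)=\int\dd x\int\omega(\dd u)\,\phi\big(f(x),g(x+u)\big).
\]
Let $\omega_\infty$ be uniform on $[-\frac12,\frac12]$. Then $\cW_{\omega_\infty}/(f_*g_*)$ is the functional of \cite{EMRU} for the normalized profiles $f/f_*$ and $g/g_*$. Denote its minimum by $\cW_*$. It is attained at the increasing fixed point of the continuous DE equations \cite{EMRU}, \cite{EMRU2}.

\begin{proposition}\label{prop:dc}
For every $w\ge2$,
\[
\cW_*-\frac1{8w^2}\le\frac{\sigma}{w f_*g_*}\le\cW_* .
\]
Hence the first order exponent of a long chain is
\[
\frac{4\sigma\Delta}{\kappa}=\frac{4\,w\,g_*^\ell\,\big(\cW_*+O(w^{-2})\big)}{1-f_*-(\ell-1)(1-g_*)}\,(\epsilon_*-\epsilon).
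\]
\end{proposition}

\begin{IEEEproof}
Call a profile \emph{saturated} if it equals its limits outside a bounded set. By \cite[Lemma 2.4, Proposition 3.4]{EMRU2}, $\cW_*$ is the infimum over non-decreasing saturated profiles.

The same holds for $\sigma$. Saturating far from the origin changes $W$ arbitrarily little. Replacing $(f,g)$ by $(f\wedge f_*,g\wedge g_*)$ does not increase $\phi$, because $\phi$ is submodular, non-negative and zero at $(f_*,g_*)$. Now write
\begin{equation}\label{eq:split}
\phi(f,g)=H_f(f)+\big(H_g(g)-f_*g\big)+(f_*-f)g
\end{equation}
and sort both profiles increasingly. The total of the first two terms does not change. The total of the last term is an integral over $a,b$ of the numbers $|\{x:f_x\le a,\ g_{x+j}>b\}|$. Inside a long interval, two sets of given sizes overlap least when they lie at opposite ends, so sorting does not increase these numbers.

Let $\omega_w$ be uniform on the points $(j-\frac{w-1}2)/w$, $0\le j<w$. Splitting the line into cosets of $\frac1w\ZZ$ exhibits $w\cW_{\omega_w}$ as an average of lattice potentials \eqref{eq:W}, and step functions realize every lattice profile. So $\sigma/w$ is the infimum of $\cW_{\omega_w}$ over non-decreasing saturated profiles.

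For such profiles let $X$ and $Y$ be the inverse functions of $f$ and $g$. As in \cite{EMRU}, the layer cake formula applied to \eqref{eq:split} gives
\[
\cW_\omega=\int_0^{f_*}\!\!\dd a\int_0^{g_*}\!\!\dd b\;V_\omega\big(X(a)-Y(b)\big)
-\int_0^{f_*}\!\!\dd a\,h_f^{-1}(a)X(a)+\int_0^{g_*}\!\!\dd b\,\big(f_*-h_g^{-1}(b)\big)Y(b),
\]
with kernel $V_\omega(x)=\int\omega(\dd u)(x+u)_+$. This expression is convex in $(X,Y)$, and it depends on $\omega$ only through the kernel. The midpoint rule for $u\mapsto(x+u)_+$ is exact except in one cell of length $1/w$. Therefore $0\le V_{\omega_\infty}-V_{\omega_w}\le1/(8w^2)$, which proves the claim.
\end{IEEEproof}

\section{From Codewords to Deficient Sets}\label{sec:hall}

In this section we replace linear algebra by the counting of equations and unknowns. We begin with expurgation.

\begin{lemma}\label{lem:light}
Consider any random attachment of the edges of the ring under which any $m$ prescribed pairs of sockets are joined with probability at most $(C_0/N)^m$. There is $\delta_0>0$, depending only on $\ell,r,w,C_0$, such that for $\delta\le\delta_0$ there is w.h.p. no light codeword. The ring ensemble satisfies the hypothesis with $C_0=e$.
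\end{lemma}

\begin{IEEEproof}
The last claim follows from $N(N-1)\cdots(N-m+1)\ge(N/e)^m$.

There are at most $\prod_x(eN/m_x)^{m_x}$ words with $m_x$ ones at each position $x$. For each socket that carries a one, choose one of the $w$ possible check positions. Let $m_{xy}$ be the number sent from $x$ to $y$, and let $m'_y=\sum_xm_{xy}$. In a codeword these sockets can be paired so that each pair goes to one check. This leaves at most $(rNm'_y)^{m'_y/2}$ choices at $y$, so the probability is at most $\prod_y(Cm'_y/N)^{m'_y/2}$. By the log-sum inequality,
\[
\sum_ym'_y\ln\frac{m'_y}N\le\sum_{x,y}m_{xy}\ln\frac{wm_{xy}}N\le\sum_x\ell m_x\ln\frac{w\ell m_x}N .
\]
So the expected number of codewords with weights $(m_x)$ is at most $\prod_x(C'm_x/N)^{(\ell/2-1)m_x}$, where $C'$ does not depend on $n$. If $C'\delta\le\frac12$, the sum over all nonzero light weights tends to zero.
\end{IEEEproof}

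We allow some checks to be \emph{deleted}, and call the others \emph{active}. Shortened variables count as unerased. Let $K$ be the dimension of the space of words that are supported on the erasures and satisfy the active checks. For a set $S$ of erased variables let $\partial S$ be the set of adjacent active checks. The \emph{deficiency} is
\[
D=\max_S\big(|S|-|\partial S|\big)\ge0 .
\]
Clearly $K\ge D$. If the weights $\alpha_v\in[0,1]$ vanish off the erasures, integration over their level sets gives
\begin{equation}\label{eq:lovasz}
\cL(\alpha):=\sum_v\alpha_v-\sum_{c\ \mathrm{active}}\ \max_{v\sim c}\alpha_v\le D .
\end{equation}

For uncoupled ensembles, the relation $K=D+o(N)$ in probability was conjectured by Lelarge \cite{Lelarge} and proved in \cite{CEGHR}. We need it for coupled ensembles and on the scale of large deviations. The conditioning on neighborhood types is that of \cite{BC}. A first moment of the kernel conditioned on local information is also used in \cite{CCKLR}.

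\begin{lemma}\label{lem:rank}
In the ring ensemble, for any pattern of erasures and deletions, $\E\,2^{K-D}\le e^{o(N)}$, uniformly in the pattern.
\end{lemma}

\begin{IEEEproof}
The $0$-color of a node is its site and its status (erased or not, deleted or not). Its $(R+1)$-color consists of its $R$-color and, for each of its sockets, the $R$-color of the neighbor and the index of the socket used there. For each $R$ the number of colors is bounded. The \emph{tag} of an edge consists of the $R$-colors and socket indices of its two ends.

Given all $(R+1)$-colors, the tag of every socket is known. By induction on the depth, every tag-preserving pairing of the sockets produces these same colors. Hence the graph is conditionally uniform among such pairings.

Partition the edges in three ways: by the $R$-color of the variable end ($\mathcal P_R$), by the tag ($\mathcal T_R$), and by the $(R+1)$-color and socket index of the check end ($\mathcal Q_R$). Each of these partitions refines the previous one. A word $\xi$ assigns to each edge the bit of its variable. For a partition $\mathcal P$, let $\mathsf H(\mathcal P)$ be the sum over the edges of the binary entropy, in bits, of the frequency of ones in the block of the edge.

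Refinement can only decrease $\mathsf H$. Splitting $\mathcal P_{R+2}$ by the variable socket index does not change $\mathsf H$ and yields a refinement of $\mathcal Q_R$. So
\[
\mathsf H(\mathcal P_R)\ge\mathsf H(\mathcal T_R)\ge\mathsf H(\mathcal Q_R)\ge\mathsf H(\mathcal P_{R+2}).
\]
Since $0\le\mathsf H\le nN$, for each $\eta>0$ and each word there is $R\le2n/\eta$ with
\begin{equation}\label{eq:regular}
\mathsf H(\mathcal P_R)-\mathsf H(\mathcal Q_R)\le\eta N .
\end{equation}

Fix $R$, condition on the $(R+1)$-colors, and fix the number of ones in each block of $\mathcal Q_R$ so that \eqref{eq:regular} holds and unerased variables carry no ones. There are polynomially many choices. Let $\alpha_v$ be the binary entropy of the frequency in the $R$-color class of $v$, and let $\beta_e$ be that of the $\mathcal Q_R$-block of $e$.

There are at most $2^{\sum\alpha_v}$ words $\xi$ with these frequencies. In each color class of active checks, the bits at any one socket index are determined by the other bits. So the number of admissible assignments of bits to the check sockets is at most
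\[
2^{\mathsf H(\mathcal Q_R)-\sum_{c\ \mathrm{active}}\max_{e\sim c}\beta_e}.
\]
The random pairing carries a given word to a given assignment with probability at most $N^{O(1)}2^{-\mathsf H(\mathcal T_R)}\le N^{O(1)}2^{-\mathsf H(\mathcal Q_R)}$.

By \eqref{eq:regular}, Pinsker's inequality and the uniform continuity of entropy, $\sum_e|\beta_e-\alpha_{v(e)}|\le\eta'N$, where $v(e)$ is the variable end of $e$ and $\eta'\to0$ as $\eta\to0$. The conditional expected number of solutions with these frequencies is therefore at most $N^{O(1)}2^{\cL(\alpha)+\eta'N}$. The value $\cL(\alpha)$ is the same for all tag-preserving pairings, and by \eqref{eq:lovasz} it is at most $D$ for each of them. Sum over the frequencies and over $R$, and let $\eta\to0$.
\end{IEEEproof}

In the $(\ell,r,L,w)$ ensemble on the BEC$(\epsilon)$, delete each check at position $y$ independently with probability $\lambda$. Let $D_{y,\lambda}$ be the resulting deficiency.

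\begin{proposition}\label{prop:delete}
There is $c_1>0$, depending only on $\ell,r,w,\delta$, such that for all $\epsilon\le\epsilon_*$, all $L$ and all $0<\lambda<1$,
\[
\PP\{\text{the erasures support a heavy codeword}\}\le e^{o(N)}\Big(\max_y\PP\{D_{y,\lambda}\ge c_1\lambda N\}+e^{-c_1\lambda N}\Big).
\]
\end{proposition}

\begin{IEEEproof}
Let $\rho=(1-\epsilon_*)/2$. By Hoeffding's inequality, if $c_1$ is small, then outside an event of probability $e^{-c_1N+o(N)}$ at least a fraction $\rho$ of the edges of every class comes from unerased variables. A heavy codeword supported on the erasures then has, at some check position $y$, a density of ones in $[\delta/w,1-\rho]$.

Fix $y$, a graph and erasures for which this happens, and one such codeword. Now delete the checks. W.h.p. their number $m$ is at least $\lambda N/(2r)$, and the density of the codeword on their edges lies in $[\delta/(2w),1-\rho/2]$. It is enough to bound the probability that $m$ is this large and that such a codeword exists.

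Condition on everything except the way in which the $rm$ edges of the deleted checks are attached to their sockets. This fixes the $2^K$ solutions of the active checks. A solution whose density $u$ on these edges lies in the above range satisfies all the deleted checks with probability at most
\[
(rm+1)\Big(\frac{1+|1-2u|^r}2\Big)^m\le e^{-4c_1\lambda N},
\]
for $c_1$ small and $N$ large. The first bound comes from conditioning independent Bernoulli bits on their most likely sum. The probability in question is thus at most $\PP\{K\ge3c_1\lambda N\}+e^{-c_1\lambda N}$. Lemma~\ref{lem:rank} gives $\PP\{K-D\ge2c_1\lambda N\}\le e^{-c_1\lambda N+o(N)}$, which completes the proof.
\end{IEEEproof}

\section{Tilted Fixed Points}\label{sec:tilt}

In this section we bound the large deviations of $D$ in terms of the fixed points of a tilted DE. For an uncoupled system and a linear tilt, equations of this kind were derived heuristically in \cite{MR}.

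Give each node $i$ a \emph{capacity} $k_i$. It is $\ell-1$ for an erased variable, $\ell$ for an unerased variable, $1$ for an active check and $0$ for a deleted check. Then
\begin{equation}\label{eq:H}
D=\max_{\zeta\in\{0,1\}^{\mathrm{nodes}}}\cH(\zeta),\qquad
\cH(\zeta)=\sum_{\text{edges }ii'}\zeta_i\zeta_{i'}-\sum_ik_i\zeta_i .
\end{equation}
Indeed, the indicator of $S$ and its neighbors has value $|S|-|\partial S|$. Conversely, removing from a set a variable that is unerased, or that has a neighbor outside the set, does not decrease $\cH$.

Consider the ring ensemble with independent capacities, of law $P_p$ at site $p$. Let $d_p\in\{\ell,r\}$ be the degree at $p$, and write $p'\sim p$ for the $w$ sites joined to $p$ by a class. Let $z=e^\theta-1$. A \emph{$\theta$-fixed point} is a family of numbers $q_p,\hat q_p\in[0,1]$ such that
\begin{equation}\label{eq:FP}
\hat q_p=\frac{\sum_{p'\sim p}q_{p'}/(1+zq_pq_{p'})}{\sum_{p'\sim p}1/(1+zq_pq_{p'})},\qquad
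q_p=\frac{\E\big[e^{\theta(J-k)_+}\mathbf 1_{J\ge k}\big]}{\E\,e^{\theta(J-k)_+}},
\end{equation}
where $J\sim\Bin(d_p-1,\hat q_p)$ and $k\sim P_p$ are independent. For $\theta=0$ these are the coupled DE equations. Define
\begin{equation}\label{eq:B}
B(\theta)=\sum_p\Big[\frac1{d_p}\ln\E\,e^{\theta(\Bin(d_p,\hat q_p)-k)_+}-\ln(1+zq_p\hat q_p)\Big]
+\frac1w\sum_{\text{classes }pp'}\ln(1+zq_pq_{p'}).
\end{equation}
Derivatives of $B$ are always taken with $q,\hat q$ held fixed. The \emph{cost} of the fixed point is $I=\theta B'(\theta)-B(\theta)$.

\begin{proposition}\label{prop:tilt}
Let $\chi\in C^2(\mathbb R)$, with $\chi''$ bounded and $\chi'$ confined to a compact subset of $(0,\infty)$. There are $s\ge0$ and a $\theta$-fixed point such that $\theta=\chi'(s)$, $s=B'(\theta)$, and
\[
\limsup_{N\to\infty}\frac1N\ln\E\,e^{N\chi(D/N)}\le\chi(s)-I .
\]
\end{proposition}

The proof adapts the pinning method of \cite{Montanari}, \cite{CEGHR}. Pins of both signs are used, so that the method works under the tilted law.

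\begin{IEEEproof}
\emph{Step 1: pinning.} A \emph{star} consists of a node, its center, and the neighbors of the center. A plus pin on a star $A$ subtracts $(r+1)\sum_{i\in A}(1-\zeta_i)$ from $\cH$. A minus pin subtracts $(r+1)\sum_{i\in A}\zeta_i$. If $A$ meets no other pinned star, the pin forces every maximizer to equal $1$, respectively $0$, on $A$.

Insert independent Poisson numbers of plus and minus pins, with means $2\sqrt N+u$ and $2\sqrt N-u$, where $|u|\le\sqrt N$, and with uniform centers. Let $\tilde\cH$ be the new function and $\tilde D$ its maximum. Put $Z(u)=\E\,e^{N\chi(\tilde D/N)}$, and let $\langle\cdot\rangle$ denote the law tilted by $e^{N\chi(\tilde D/N)}$. Each pin changes the maximum by $O(1)$. Hence $\ln Z(u)=\ln\E\,e^{N\chi(D/N)}+O(\sqrt N)$, and the number $\Pi$ of pins satisfies $\langle e^{\Pi}\rangle\le e^{O(\sqrt N)}$. In particular $\Pi/\sqrt N$ has bounded moments under the tilted law.

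Take two further independent uniform stars. Let $D^{\alpha\beta}$ be the maximum after they receive pins of signs $\alpha,\beta\in\{+,-,0\}$, where $0$ means no pin. The function $\tilde\cH(\zeta)+\sum h_i\zeta_i$ is supermodular in $(\zeta,h)$, and partial maximization preserves supermodularity \cite{Topkis}. So for disjoint stars and $\alpha,\beta=\pm$, the numbers
\[
c^{\alpha\beta}=\alpha\beta\,\big(D^{\alpha\beta}-D^{\alpha0}-D^{0\beta}+\tilde D\big)
\]
are non-negative integers. The stars intersect with probability $O(1/N)$.

Let $\theta=\chi'(\tilde D/N)$, and let $Y$ be the average of $e^{\theta(D^{+0}-\tilde D)}-e^{\theta(D^{-0}-\tilde D)}$ over the first star. Differentiating the Poisson weights gives $Z'/Z=\langle Y\rangle+O(1/N)$ and
\[
\frac{Z''}Z=\Big\langle\sum_{\alpha,\beta=\pm}\alpha\beta\,e^{\theta(D^{\alpha\beta}-\tilde D)}\Big\rangle+O(1/N)
\ge\langle Y^2\rangle+c\,\Big\langle\sum_{\alpha,\beta=\pm}c^{\alpha\beta}\Big\rangle-O(1/N)
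\]
for some $c>0$. Here we used that $\alpha\beta(e^{\alpha\beta\theta c^{\alpha\beta}}-1)$ is at least a positive multiple of $c^{\alpha\beta}$. Since $(\ln Z)'$ is bounded, there is $u$ with $(\ln Z)''(u)\le O(N^{-1/2})$. Fix this $u$. For the rest of Steps 1--3, w.h.p. refers to the tilted law. We have shown that w.h.p.
\begin{equation}\label{eq:cross}
D^{++}-D^{+-}-D^{-+}+D^{--}=\sum_{\alpha,\beta=\pm}c^{\alpha\beta}=0 .
\end{equation}

Now take a fixed number of independent uniform stars $A_1,\dots,A_m$. Let $F$ be the maximum of $\tilde\cH$ over the spins outside them, as a function of the spins inside. We claim that w.h.p. the stars are \emph{separated}, meaning that they are disjoint and that $F$ is a sum of functions of the individual stars.

Consider the mixed difference of $F$ between $A_1$ and $A_2\cup\dots\cup A_m$, each going from all zeros to all ones. Since $F$ is supermodular, this dominates every other mixed difference between the two sets, and all of them are non-negative. It telescopes into $m-1$ quantities of the form \eqref{eq:cross}, each evaluated after $m-2$ further pins have been added. The law with these further pins has density $O((1+\Pi/\sqrt N)^m)$ with respect to the tilted law. So all these quantities vanish w.h.p. The same applies to each $A_j$, which proves the claim. The claim remains true if the centers are conditioned to lie at prescribed sites.

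\emph{Step 2: switching.} The \emph{message} from a node $i$ along an edge $e$ is $1$ if, after the term of $e$ is removed from $\tilde\cH$, some maximizer has $\zeta_i=1$. Otherwise it is $0$. The \emph{input} $\tau$ of a socket consists of the site at the other end and the incoming message $m(\tau)$. The \emph{label} of a socket consists of its outgoing message and its input. The \emph{type} of a node consists of its capacity and the labels of its sockets. Let $\nu_p$ and $\pi_p$ be the empirical distributions of types and labels at $p$.

Fix $p$ and write $d=d_p$. Choose a uniform node $i$ at $p$, with neighbors $i_1,\dots,i_d$. Choose $d$ independent uniform sockets at $p$. Let $o_j$ be the node that owns the $j$th one, and let $i'_j$ be the other end of its edge. Draw $k'\sim P_p$. The \emph{switch} exchanges $k_i$ with $k'$ and, for each $j$, exchanges the edge at the $j$th socket of $i$ with the edge at the $j$th chosen socket.

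Restrict to the event that the $2d$ sockets are distinct and that none of the nodes named is the center of a pin. This event holds w.h.p. and is invariant under the switch. On it the switch is an involution which preserves the untilted law and changes $\tilde D$ by $O(1)$. So whatever holds w.h.p. before the switch also holds w.h.p. after it.

In particular, w.h.p. the stars of $i,o_1,\dots,o_d$ avoid the pinned stars and are separated, both before and after the switch. The $3d+1$ named nodes are then distinct. Remove from $\tilde\cH$ the $2d$ edge terms and the capacity term of $i$, and maximize over all other spins. The resulting function of $3d+1$ spins is the same before and after the switch. It splits over each of the two partitions
\[
\{i,i_1,\dots,i_d\},\ \{o_j,i'_j\}\ (j\le d)
\qquad\text{and}\qquad
\{i,i'_1,\dots,i'_d\},\ \{o_j,i_j\}\ (j\le d).
\]
Two blocks from different partitions share at most one node. Hence the multilinear expansion of the function is affine. Its coefficients are integers, and the coefficient of $\zeta_i$ is zero.

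It follows that each of $i_j,i'_j,o_j$ sends the same message along its moved edge before and after the switch, namely the indicator that its coefficient is non-negative. Call these messages $m_j,m'_j,a_j$. Node $i$ obeys the rule
\begin{equation}\label{eq:rule}
\text{outgoing message at socket }j=\mathbf 1\Big\{\sum_{j'\ne j}m_{j'}\ge k_i\Big\},
\end{equation}
and it belongs to the smallest maximizer if and only if its \emph{gain} $\gamma_i=(\sum_jm_j-k_i)_+$ is positive. Up to a common constant, the values of $\tilde D$ before and after the switch are
\begin{equation}\label{eq:values}
\Big(\sum_jm_j-k_i\Big)_++\sum_ja_jm'_j
\qquad\text{and}\qquad
\Big(\sum_jm'_j-k'\Big)_++\sum_ja_jm_j .
\end{equation}
One more independent star is w.h.p. separated from the others, so the switch does not change the type of its center. Thus the switch changes $\nu=(\nu_p)_p$ by $o(1)$ in probability.

\emph{Step 3: identification of the limit.} Pass to a subsequence which attains the limsup and along which $(\nu,\tilde D/N)$ converges in law. Let $(\nu,s)$ be a point in the support of the limit and put $\theta=\chi'(s)$. Then $s\ge0$, and $\nu$ is supported on types that obey \eqref{eq:rule}. Such a type is determined by $k$ and the inputs $\boldsymbol\tau=(\tau_1,\dots,\tau_d)$.

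Apply the switch, using as test function a continuous function of $(\nu,\tilde D/N)$ times the indicator of the local data. With $\tilde\pi_p(a,\tau)=\pi_p(a,\tau)e^{-\theta am(\tau)}$, \eqref{eq:values} gives, at every point of the support,
\[
\nu_p(k,\boldsymbol\tau)e^{-\theta\gamma(k,\boldsymbol\tau)}P_p(k')\prod_j\tilde\pi_p(a_j,\tau'_j)
=\nu_p(k',\boldsymbol\tau')e^{-\theta\gamma(k',\boldsymbol\tau')}P_p(k)\prod_j\tilde\pi_p(a_j,\tau_j).
\]
Take all $a_j$ equal to a value of positive probability, and sum over $(k',\boldsymbol\tau')$. This shows that, for some probability distribution $\mu_p$ on inputs,
\begin{equation}\label{eq:nu}
\nu_p(k,\boldsymbol\tau)\propto P_p(k)\,e^{\theta\gamma(k,\boldsymbol\tau)}\prod_j\mu_p(\tau_j).
\end{equation}
Let $\hat q_p=\mu_p\{m(\tau)=1\}$, and define $q_p$ by the second equation of \eqref{eq:FP}. For $m\in\{0,1\}$ we have $(J+m-k)_+=(J-k)_++m\mathbf 1_{J\ge k}$. So the one-socket marginal of \eqref{eq:nu} is
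\begin{equation}\label{eq:pi}
\pi_p(a,\tau)=\frac{\Ber_{q_p}(a)\,\mu_p(\tau)\,e^{\theta am(\tau)}}{1+zq_p\hat q_p}.
\end{equation}
The distribution of the two messages on the class $pp'$ can be read from \eqref{eq:pi} at either end. It must therefore be
\begin{equation}\label{eq:pipp}
\pi_{pp'}(a,b)=\frac{\Ber_{q_p}(a)\Ber_{q_{p'}}(b)\,e^{\theta ab}}{1+zq_pq_{p'}}.
\end{equation}
Each class has mass $1/w$ under $\pi_p$. Hence $\mu_p(p',b)\propto\Ber_{q_{p'}}(b)/(1+zq_pq_{p'})$, which gives the first equation of \eqref{eq:FP}.

Next let $U=\{i:\gamma_i>0\}$, and let $a_e,b_e$ be the two messages on the edge $e$. Where \eqref{eq:rule} holds, a node of $U$ sends only ones, and an edge lies inside $U$ exactly when $a_eb_e=1$. If the rule fails at only $o(N)$ nodes, it follows that
\begin{equation}\label{eq:bethe}
\cH(\mathbf 1_U)=\sum_i\gamma_i-\sum_ea_eb_e+o(N).
\end{equation}
W.h.p. $U$ differs from the smallest maximizer in $o(N)$ nodes, so \eqref{eq:bethe} equals $\tilde D+o(N)$. Under \eqref{eq:nu}--\eqref{eq:pipp} it equals $NB'(\theta)+o(N)$, because the derivative of \eqref{eq:B} subtracts each product $a_eb_e$ twice and adds it once. Thus $s=B'(\theta)$.

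\emph{Step 4: first moment.} A \emph{labeling} is any assignment of two bits to each edge. For realizable type frequencies $\nu$, the untilted expected number of labelings with these frequencies is $e^{N\Phi(\nu)+o(N)}$, where
\begin{equation}\label{eq:Phi}
\Phi(\nu)=\sum_p\Big[\frac{\Ent(\nu_p)+\E_{\nu_p}\ln P_p(k)}{d_p}-\Ent(\pi_p)\Big]+\frac1w\sum_{\text{classes }pp'}\Ent(\pi_{pp'})
\end{equation}
and $\Ent$ is Shannon entropy. The last sum counts the assignments of bits. The bracket accounts for the probability that the bijection and the capacities at $p$ produce $\nu_p$.

Substitute \eqref{eq:nu}--\eqref{eq:pipp} into \eqref{eq:Phi}. The terms containing $\ln\mu_p$ and $\ln\Ber_{q_p}$ cancel. The normalizing constants add up to $B(\theta)$, and the remaining terms add up to $-\theta B'(\theta)$. So $\Phi(\nu)=-I$.

Every neighborhood of $(\nu,s)$ has tilted probability bounded away from zero. Hence $Z(u)$ is at most a constant times the contribution of this neighborhood. Bound its untilted probability by the expected number of labelings, and let the neighborhood shrink. This gives $\limsup\frac1N\ln Z(u)\le\chi(s)-I$.
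\end{IEEEproof}

\section{Upper Bound on the Error Probability}\label{sec:upper}

In this section we expand \eqref{eq:B} near the threshold, where the potential $W$ appears. Consider the $(\ell,r,L,w)$ ensemble in which the checks at one position $y_0$ are deleted with probability $\lambda\le\frac12$. For a $\theta$-fixed point, write $(f_x,\hat g_x)$ for $(q_p,\hat q_p)$ at variable sites and $(g_y,\hat f_y)$ at check sites. Extend $(f_x)_{1\le x\le L}$ and $(g_y)_{1\le y\le n}$ by zero to $\ZZ$. Put
\[
W=W(f,g),\qquad T=\Delta\cdot|\{x:f_x>f_*/2\}|\le L\Delta,\qquad\vartheta=\theta/\Delta .
\]
The constants $C$ below do not depend on $L,y_0,\lambda$ or $\Delta$.

\begin{lemma}\label{lem:expand}
Fix $\lambda$ and let $\vartheta>0$ remain bounded. As $\Delta\to0$, uniformly in $L$, $y_0$ and the fixed point,
\begin{align}
B'(\theta)&\le-W+\lambda\max_xf_x+C\lambda^2+(\vartheta\kappa-1)T+o(1+W+T),\label{eq:s}\\
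I/\Delta&=\tfrac12\vartheta^2\kappa T+o(1+W+T).\label{eq:I}
\end{align}
Moreover $\max_xf_x^2\le CW$.
\end{lemma}

\begin{IEEEproof}
Since $\ell\ge3$ and $H_g(g)\ge g^2/(2r)$, near the origin $\phi$ is at least a constant times $f^{\ell/(\ell-1)}+g^2$. If $W$ is below a certain constant, then by connectedness all pairs in \eqref{eq:W} are near the origin. This gives the last claim.

Let $\Psi_x$ be a fixed continuous function of $(f_{x'},g_{x'})_{|x'-x|\le w}$, of absolute value at most $C\sum_{x'}(f_{x'}^{\ell/(\ell-1)}+g_{x'}^2)$. Let $\Psi_*$ be its value at the constant profile $(f_*,g_*)$. For each $x$ there are three possibilities: all these arguments are close to $(f_*,g_*)$; all are close to the origin; or the terms of \eqref{eq:W} near $x$ add up to at least a positive constant. In the last two cases, the contribution of $x$ to $\sum_x\Psi_x-\Psi_*T/\Delta$ is bounded by a multiple of those terms. So for every $\eta>0$ we have $|\Delta\sum_x\Psi_x-\Psi_*T|\le\eta T+C_\eta\Delta W$, that is,
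\begin{equation}\label{eq:average}
\Delta\sum_x\Psi_x=\Psi_*T+o(W+T).
\end{equation}
In particular $Q=1+\sum_x(f_x^2+g_x^2)$ satisfies $\Delta^2Q=o(1+W+T)$.

Let $\bar g_x=\frac1w\sum_jg_{x+j}$ and $\bar f_y=\frac1w\sum_jf_{y-j}$. Equations \eqref{eq:FP} give $\hat g_x=\bar g_x(1+O(\Delta))$ and $f_x=\epsilon\hat g_x^{\ell-1}$ for $1\le x\le L$, and $\hat f_y=\bar f_y(1+O(\Delta))$. They also show that $g_y-h_g(\hat f_y)$ is $O(\Delta\hat f_y)$ for $y\ne y_0$, and at most $\lambda+O(\Delta)$ in absolute value for $y=y_0$. All $g_y$ stay bounded away from $1$. Shortened positions contribute nothing to \eqref{eq:B}.

Each logarithm in \eqref{eq:B} is the cumulant generating function of a bounded random variable. Except at $y_0$, this variable is nonzero with a probability that is at most quadratic in the nearby values of $f$ and $g$. So $B(0)=0$ and $|B'''|\le CQ$ on $[0,\theta]$. Consequently
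\[
B'(\theta)=B'(0)+\theta B''(0)+O(\Delta^2Q),\qquad I=\tfrac12\theta^2B''(0)+O(\Delta^3Q).
\]

The second derivative $B''(0)$ is a signed sum of variances, in which the gain of a variable at $x$ is Bernoulli with mean $f_x\hat g_x$. Replacing $\hat f,\hat g$ by $\bar f,\bar g$ and ignoring the deletions changes it by $O(1+\Delta Q)$. Then \eqref{eq:average} and Lemma~\ref{lem:kappa} give $\Delta B''(0)=\kappa T+o(1+W+T)$. This proves \eqref{eq:I}.

For the first derivative let $G(u)=\int_0^uh_g=\frac1r\E(\Bin(r,u)-1)_+$. Then
\[
B'(0)\le-\Big(1-\frac1\ell\Big)\sum_xf_x\hat g_x+\sum_y\big[G(\hat f_y)-\hat f_yg_y\big]+\sum_xf_x\bar g_x+\lambda\hat f_{y_0}.
\]
The first sum is controlled by
\begin{equation}\label{eq:gap}
\Big(1-\frac1\ell\Big)f_x\hat g_x=H_f(f_x)\Big(\frac{\epsilon_*}\epsilon\Big)^{\frac1{\ell-1}}\ge H_f(f_x)+\Delta\,\frac{H_f(f_x)}{H_f(f_*)}.
\end{equation}
For the second, $G$ and $H_g$ are Legendre conjugates, so $G(\hat f_y)-\hat f_yg_y=-H_g(g_y)+O\big((g_y-h_g(\hat f_y))^2\big)$. Applying \eqref{eq:average} to $\Psi_x=H_f(f_x)/H_f(f_*)$, we get
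\[
B'(0)\le-W-T+\lambda\max_xf_x+C\lambda^2+o(1+W+T),
\]
and \eqref{eq:s} follows.
\end{IEEEproof}

\begin{proposition}\label{prop:upper}
If $\Delta\to0$ and $L\Delta\to t\in(0,\infty]$, then in the unexpurgated ensemble
\[
\limsup_{\Delta\to0}\ \limsup_{N\to\infty}\ \frac1{N\Delta}\ln\PP\{\text{the erasures support a heavy codeword}\}\le-\cE(t).
\]
\end{proposition}

\begin{IEEEproof}
Fix a small $\lambda$ and let $s_0=c_1\lambda$. The term $e^{-c_1\lambda N}$ in Proposition~\ref{prop:delete} is negligible as $\Delta\to0$. So it is enough to bound $\PP\{D_{y_0,\lambda}\ge s_0N\}$ uniformly in $y_0$.

Choose a concave increasing $\chi_0\in C^2(\mathbb R)$, affine on $(-\infty,0]$, with
\[
\chi_0(s)=(s-s_0)/\kappa\quad(s\ge s_0),\qquad\chi_0(s_0/2)\le-\cE(t).
\]
The steep part of $\chi_0$ suppresses the decoded state. Note that $\chi_0(s)\le s/\kappa$ everywhere. Markov's inequality and Proposition~\ref{prop:tilt} with $\chi=\Delta\chi_0$ give
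\[
\limsup_{N\to\infty}\frac1{N\Delta}\ln\PP\{D_{y_0,\lambda}\ge s_0N\}\le X:=\chi_0(s)-I/\Delta ,
\]
for some $\theta$-fixed point with $s=B'(\theta)\ge0$ and bounded $\vartheta=\chi_0'(s)$.

Let $\Delta\to0$ along a sequence. By \eqref{eq:s} we have $s+W=O(1+T)$, so the errors in Lemma~\ref{lem:expand} are $o(1+T)$. Also
\[
X\le O(1)+\frac T\kappa\Big(\vartheta\kappa-1-\frac{(\vartheta\kappa)^2}2\Big)+o(T)\le O(1)-\frac T{2\kappa}+o(T).
\]
Thus $X\to-\infty$ if $T\to\infty$. Passing to a subsequence, we may assume that $T,s,W,\vartheta$ have finite limits, which we denote by the same letters. If $s\le s_0/2$, then $\limsup X\le-\cE(t)$ by \eqref{eq:I}.

Suppose that $s>s_0/2$. The last claim of Lemma~\ref{lem:expand} gives $\lambda\max f_x-W\le C\lambda^2$. So \eqref{eq:s} yields $(\vartheta\kappa-1)T\ge c_1\lambda/2-C\lambda^2$, which is positive for small $\lambda$. Hence $T>0$.

The number of positions with $f_x>f_*/2$ therefore tends to infinity, while the potential stays bounded. Around one of these positions, the terms of \eqref{eq:W} within distance $2w$ tend to zero, and so the profile there tends to $(f_*,g_*)$. Cut the profile at this position and continue each half by the constant $(f_*,g_*)$. This adds $o(1)$ to the total potential. The left half, and the mirror image of the right half, are admissible in the definition of $\sigma$. We conclude that $W\ge2\sigma$.

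Put $\sigma_\lambda=\sigma-C\lambda$, which is positive for small $\lambda$. For a suitable $C$, \eqref{eq:s} now gives $\vartheta\kappa T\ge T+s+2\sigma_\lambda$. By \eqref{eq:I},
\[
\limsup X\le\frac s\kappa-\frac{(T+s+2\sigma_\lambda)^2}{2\kappa T}\le-\frac{(T+2\sigma_\lambda)^2}{2\kappa T},\qquad 0<T\le t .
\]
Maximize over $T$ and let $\lambda\to0$.
\end{IEEEproof}

\section{Lower Bound on the Error Probability}\label{sec:lower}

In this section we construct a burst. We tilt a ring uniformly, and then open it by inserting two fronts.

\begin{proposition}\label{prop:lower}
There is $\delta_0>0$, depending only on $\ell,r,w$, such that for $\delta\le\delta_0$, if $\Delta\to0$ and $L\Delta\to t\in(0,\infty]$, then $\limsup\overline E(\epsilon,L)/\Delta\le\cE(t)$.
\end{proposition}

Let $T=\min(t,2\sigma)$ and $L'=\min(L,\lfloor T/\Delta\rfloor)$. Fix $\vartheta>(T+2\sigma)/(\kappa T)$ and put $\theta=\vartheta\Delta$. Consider the ring with $L'+w-1$ positions, no deleted checks, and erasure probability $\epsilon$ at \emph{every} position.

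By stability and the implicit function theorem, \eqref{eq:FP} has a solution which does not depend on the position, with $\hat f=f=f_*+O(\Delta)$ and $\hat g=g=g_*+O(\Delta)$. For this solution $\phi(f,g)=O(\Delta^2)$, and \eqref{eq:gap} is an equality up to $O(\Delta^2)$. The computation in Lemma~\ref{lem:expand} gives, per position, $B'(0)=-\Delta+O(\Delta^2)$ and $B''(0)=\kappa+O(\Delta)$. Hence, for the whole ring,
\begin{equation}\label{eq:homog}
B'(\theta)\to(\vartheta\kappa-1)T>2\sigma,\qquad I/\Delta\to\tfrac12\vartheta^2\kappa T .
\end{equation}

Define $\nu$ by \eqref{eq:nu} with $\mu_p(p',b)=\Ber_{q_{p'}}(b)/w$. Round it to integer type counts, and relabel $O(1)$ sockets so that each class has $N/w$ edges and its two ends agree. Let $\mathcal N$ be the number of labelings with these counts. By \eqref{eq:Phi}, $\E\mathcal N=e^{-NI+o(N)}$.

The \emph{planted law} $\QQ$ gives to each triple (graph, erasures, labeling with these counts) the probability $\PP(\text{graph, erasures})/\E\mathcal N$. Given the types, sockets with matching labels are paired uniformly. So $\QQ$ is a multitype configuration model. The frequencies of its neighborhoods of any fixed radius converge in probability to those of the multitype branching tree defined by $\nu$.

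The first lemma shows that the labeling carries no entropy beyond that of the graph and the erasures.

\begin{lemma}\label{lem:change}
Let $\Delta$ be small. If $\psi\in[0,1]$ is a function of the graph and the erasures with $\E_\QQ\psi\to1$, then $\E\psi\ge e^{-NI-o(N)}$.
\end{lemma}

\begin{IEEEproof}
Iterate the rule \eqref{eq:rule} $R$ times, starting from all ones. This is BP, and it does not use the labeling. On the tree its messages dominate the planted ones. Let $u_R$ be the probability that a variable-to-check BP message is $1$, given that the planted message is $0$.

When a node sends a planted $0$, its gain is $0$. By \eqref{eq:nu}, its capacity and its other inputs then have the product law conditioned on this output, whatever the opposite message is. Therefore $u_{R+1}=\Xi(u_R)$, where
\[
\Xi(u)=\frac{\epsilon\big(1-(1-g)(1-u)^{r-1}\big)^{\ell-1}-f}{1-f},\qquad\Xi(0)=0 .
\]
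For $\Delta=0$ this is $h_f\circ h_g$ in the coordinate $f_*+(1-f_*)u$. By stability, the polynomial $\Xi(u)/u$ is then smaller than $1$ on $[0,1]$. The same holds for small $\Delta$ by continuity. So $u_R\to0$, and the corresponding probability for check-to-variable messages tends to zero as well.

Given $\eta>0$, we can thus choose $R$ so that, w.h.p. under $\QQ$, the labeling agrees with BP on all but $\eta N$ edges. For a given graph and erasures there are at most $e^{\eta'N}$ such labelings, where $\eta'\to0$ as $\eta\to0$. Hence $1-o(1)\le e^{\eta'N}\E\psi/\E\mathcal N$. Let $\eta\to0$.
\end{IEEEproof}

The second lemma shows that opening the ring costs at most two fronts. Let $\Lambda_0=\{2-w,\dots,0\}$ be the set of positions to be shortened.

\begin{lemma}\label{lem:fronts}
If $\Delta$ is small, then w.h.p. under $\QQ$ the deficiency after shortening $\Lambda_0$ is positive.
\end{lemma}

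\begin{IEEEproof}
Let $S$ be the set of erased variables all of whose incoming planted messages are $1$. By \eqref{eq:bethe}, $\cL(\mathbf 1_S)=NB'(\theta)+o(N)$. In view of \eqref{eq:lovasz} and \eqref{eq:homog}, it is enough to find, for any $\eta>0$ and small $\Delta$, weights $\alpha$ that vanish on $\Lambda_0$ and off the erasures, such that w.h.p.
\begin{equation}\label{eq:goal}
\cL(\alpha)-\cL(\mathbf 1_S)\ge-(2\sigma+\eta)N .
\end{equation}

\emph{The profile.} Let $\Lambda=[-M,M]$. Minimize $W$ over the profiles on $\ZZ$ with $f=0$ on $\Lambda_0$ and $f=f_*$ off $\Lambda$. Let $(f^\circ,g^\circ)$ be a minimizer and $W_M$ the minimum. The sequence $W_M$ is non-increasing. Its limit is at most $2\sigma$, as we see by placing a nearly optimal saturated front and its mirror image on the two sides of $\Lambda_0$.

Minimality gives $g^\circ_y=h_g(\bar f^\circ_y)$ for all $y$, and $f^\circ_x=h_f(\bar g^\circ_x)$ on $\Lambda\setminus\Lambda_0$. Stability, applied at a maximum of $f^\circ$, shows that $f^\circ\le f_*$, and so $g^\circ\le g_*$. Put
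\[
\rho_M=\sum_{x\notin\Lambda}(g_*-\bar g^\circ_x).
\]
This sum has at most $2w$ nonzero terms. Replacing $f^\circ_x$ by $h_f(\bar g^\circ_x)$ for $x\notin\Lambda$ gives a profile that is admissible for $M+w$. Each replacement lowers $W$ by a continuous function of $\bar g^\circ_x$ which vanishes only at $g_*$. Since $W_M-W_{M+w}\to0$, we get $\rho_M\to0$.

\emph{A random set on the tree.} Consider the labeled tree at $\Delta=0$, with positions in $\ZZ$. At each node, the capacity and the inputs are independent, and the class of each edge is uniform.

To each message $m$ we add a second message $m^\circ\le m$. Its mean is $f^\circ_x$ if it leaves a variable at $x$, and $g^\circ_y$ if it leaves a check at $y$. These conditions determine the law of the pair. The pairs entering a node are independent given their classes. The outgoing second messages follow \eqref{eq:rule}, except that variables in $\Lambda_0$ send $0$ and variables outside $\Lambda$ send $m^\circ=m$.

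By monotonicity and the fixed point equations, each outgoing pair has the required law. It is also independent of the class and the incoming pair of the same edge. The laws at the nodes are therefore consistent across edges, and they define a multitype tree whose law is compatible with moving the root.

Let $S^\circ$ consist of the variables of $S$ outside $\Lambda$, and of the erased variables in $\Lambda\setminus\Lambda_0$ all of whose incoming second messages are $1$. A variable at $x\in\Lambda$ lies in $S^\circ$ with probability $f^\circ_x\bar g^\circ_x$.

A check adjacent to $S^\circ$ receives at least two second messages equal to $1$, unless it sends $m^\circ\ne m$ to a variable outside $\Lambda$. Edges of the latter kind have total density $\rho_M$. By \eqref{eq:Hg}, the tree average corresponding to $(\cL(\mathbf 1_{S^\circ})-\cL(\mathbf 1_S))/N$ is at least
\[
\frac1\ell\sum_{x\in\Lambda}\big(f^\circ_x\bar g^\circ_x-f_*g_*\big)-\sum_y\big(H_g(g^\circ_y)-H_g(g_*)\big)-\rho_M
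=-W_M+f_*\rho_M-\rho_M .
\]
The equality uses $H_f(f^\circ_x)=(1-\frac1\ell)f^\circ_x\bar g^\circ_x$ on $\Lambda$. Fix $M$ so that this quantity exceeds $-2\sigma-\eta/3$.

\emph{Local weights.} The set $S^\circ$ need not be a function of the first labeling, so we average it. Let $\alpha_v$ be the conditional probability that $v\in S^\circ$, given the ball of radius $R$ around $v$ with its positions, capacities and first messages. Then $\alpha$ vanishes on $\Lambda_0$ and off the erasures, equals $\mathbf 1_S$ outside $\Lambda$, and has the same means as $\mathbf 1_{S^\circ}$.

As $R\to\infty$, $\alpha_v$ converges in $L^1$ to the conditional probability given the whole tree without its second messages. For these limits, $\max_{v\sim c}\alpha_v$ is at most the conditional probability that $c$ is adjacent to $S^\circ$. So for a large fixed $R$, the tree average corresponding to $(\cL(\alpha)-\cL(\mathbf 1_S))/N$ exceeds $-2\sigma-2\eta/3$.

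This average involves a fixed local rule at finitely many positions. It is therefore continuous in $\nu$, and $\nu$ converges to its value at the threshold as $\Delta\to0$. Apply the same rule in the planted graph, with $\alpha_v=0$ for those $v$ in $\Lambda$ whose ball does not occur in the tree. Convergence of the neighborhood frequencies gives \eqref{eq:goal} for small $\Delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:lower}]
Under the untilted law, the edges and erasures of the variables at $1,\dots,L'$ have the same distribution in the small ring as in the $(\ell,r,L,w)$ ensemble. Draw this part from $\QQ$, and complete it to a code of length $L$ and an erasure pattern using the conditional law of the ensemble. By Lemma~\ref{lem:fronts} and $K\ge D$, decoding fails w.h.p.

In the planted part, for small $\Delta$, each label is carried by at least $cN$ sockets at each site, where $c>0$ depends only on $\ell,r,w$. In the completion, the remaining edges at a check position are attached uniformly to the remaining sockets, of which there are either none or at least $N/w$. So the hypothesis of Lemma~\ref{lem:light} holds with a constant that depends only on $\ell,r,w$. For $\delta\le\delta_0$ there is w.h.p. no light codeword.

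Apply Lemma~\ref{lem:change}, taking for $\psi$ the conditional probability that the completed code has no light codeword and that decoding fails. This gives $P_N(\epsilon,L)\ge e^{-NI-o(N)}$. By \eqref{eq:homog}, $\limsup\overline E/\Delta\le\frac12\vartheta^2\kappa T$. Letting $\vartheta$ decrease to $(T+2\sigma)/(\kappa T)$ gives $\cE(t)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:length}]
By Lemma~\ref{lem:light}, expurgation conditions on an event whose probability tends to one. In the expurgated ensemble every failure is caused by a heavy codeword. So Proposition~\ref{prop:upper} gives $\liminf\underline E/\Delta\ge\cE(t)$. Together with Proposition~\ref{prop:lower}, this proves the theorem.

For the corollary, let $L''=\lfloor(1-\eta)2\sigma/\Delta\rfloor$. The variables in any $L''$ consecutive positions form an $(\ell,r,L'',w)$ ensemble. By Proposition~\ref{prop:upper} and a union bound, the event that the erasures support a heavy codeword in such an interval has exponent at least $\Delta\,\cE((1-\eta)2\sigma)-o(\Delta)$. Since $\cE((1-\eta)2\sigma)>4\sigma/\kappa$, this exceeds $\overline E(\epsilon,L)$ for small $\Delta$.
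\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{KRU11} S. Kudekar, T. Richardson, and R. Urbanke, ``Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011. arXiv:1001.1826.

\bibitem{KRU12} S. Kudekar, T. Richardson, and R. Urbanke, ``Wave-like solutions of general one-dimensional spatially coupled systems,'' arXiv:1208.5273.

\bibitem{EMRU} R. El-Khatib, N. Macris, T. Richardson, and R. Urbanke, ``Analysis of coupled scalar systems by displacement convexity,'' arXiv:1701.03767.

\bibitem{EMRU2} R. El-Khatib, N. Macris, T. Richardson, and R. Urbanke, ``Displacement convexity in spatially coupled scalar recursions,'' arXiv:1701.04651.

\bibitem{EMU} R. El-Khatib, N. Macris, and R. Urbanke, ``Displacement convexity, a useful framework for the study of spatially coupled codes,'' arXiv:1304.6026.

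\bibitem{CCELM} E. A. Carlen, M. C. Carvalho, R. Esposito, J. L. Lebowitz, and R. Marra, ``Displacement convexity and minimal fronts at phase boundaries,'' arXiv:0706.0133.

\bibitem{Yudkin} H. L. Yudkin, ``Channel state testing in information decoding,'' doctoral thesis, MIT, 1964.

\bibitem{Viterbi} A. J. Viterbi, ``Error bounds for convolutional codes and an asymptotically optimum decoding algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol. 13, 1967.

\bibitem{Forney} G. D. Forney, Jr., ``Convolutional codes II. Maximum-likelihood decoding,'' \emph{Information and Control}, vol. 25, 1974.

\bibitem{PL} E. Paolini and G. Liva, ``A lower bound on the error exponent of linear block codes over the erasure channel,'' arXiv:1901.06975.

\bibitem{MR} T. Mora and O. Rivoire, ``Error exponents of low-density parity-check codes on the binary erasure channel,'' arXiv:cs/0605130.

\bibitem{OU} P. M. Olmos and R. Urbanke, ``A scaling law to predict the finite-length performance of spatially-coupled LDPC codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.

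\bibitem{MCT} T. Richardson and R. Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.

\bibitem{Lelarge} M. Lelarge, ``Bypassing correlation decay for matchings with an application to XORSAT,'' in \emph{Proc. IEEE Information Theory Workshop}, 2013.

\bibitem{CEGHR} A. Coja-Oghlan, A. A. Erg\"ur, P. Gao, S. Hetterich, and M. Rolvien, ``The rank of sparse random matrices,'' arXiv:1906.05757.

\bibitem{BC} C. Bordenave and P. Caputo, ``Large deviations of empirical neighborhood distribution in sparse random graphs,'' \emph{Probab. Theory Related Fields}, vol. 163, 2015.

\bibitem{CCKLR} A. Coja-Oghlan, O. Cooley, M. Kang, J. Lee, and J. B. Ravelomanana, ``The sparse parity matrix,'' arXiv:2107.06123.

\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{European Trans. Telecommunications}, vol. 19, 2008.

\bibitem{Topkis} D. M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Operations Research}, vol. 26, 1978.

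\end{thebibliography}

\end{document}
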